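\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{defi}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Ne}{\mathrm{Ne}}
\newcommand{\Si}{\mathrm{Si}}
\newcommand{\MPDAG}{\mathrm{MPDAG}}

\title{An Unconditional Time--Space Tradeoff for Maximal\\
Orientations of Partially Directed Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal orientation of an extendable partially directed acyclic graph
(PDAG) can be computed in time $O(n^3)$ by way of a consistent extension. We
study how far this can be improved when memory is limited. We consider
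algorithms that have read-only access to the graph, use $S\ge\log n$ bits of
working memory, and report every edge of the result, directed or not, to a
write-only output. We prove, without any complexity assumption, that every such
algorithm needs $\Omega(n^4/(S\log^3 n))$ probes to the input, even if it is
randomized. The hard instances contain background knowledge, and they stay hard
when a consistent extension is given for free. Conversely, for
$n\log n\le S\le n^2$ we give a deterministic algorithm that runs in time
$O(n^3)$ with $O(S)$ bits and $O(n^4/S)$ probes to the adjacency matrix. Hence,
in this model and with $O(n)$ words of memory, cubic time is achievable and is
optimal up to a factor $O(\log^4 n)$, with or without fast matrix
multiplication. The lower bound also holds for transitive closure and for the
Boolean product of three matrices. For $S\le n^{2-\varepsilon}$, it exceeds the
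bounds inherited from Boolean matrix multiplication by a polynomial factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data and expert knowledge rarely determine a causal model completely. What is
known about the underlying directed acyclic graph (DAG) is usually recorded in a
\emph{partially directed acyclic graph} (PDAG), which leaves some edges
undirected. An undirected edge may nevertheless point the same way in all DAGs
that the PDAG represents. Finding these edges is the \emph{maximal orientation}
problem. It concludes the PC algorithm \citep{Spirtes2000}, and it has to be
solved again whenever background knowledge is added \citep{Meek1995}.

\citet{LWL2023} solve this problem by first extending the PDAG to a DAG. Their
two extension algorithms differ in what they remember. The first one repeats
its adjacency tests in every iteration and needs time $\Omega(n^4)$ in the worst
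case. The second one stores the outcome of these tests and runs in expected time
$O(n^3)$. The later phases of their method store entire intermediate graphs.
This suggests a question about the problem itself: how much does an algorithm
have to remember in order to avoid looking at the same edges again and again?

In this paper, we answer this question up to logarithmic factors, for all memory
sizes from $n$ words upwards. The number of input probes times the number of
bits of memory is about $n^4$.

\paragraph*{Previous Work.}
\citet{Meek1995} showed that four local rules suffice to orient a PDAG
maximally. The route through a consistent extension goes back to
\citet{DorTarsi1992} and \citet{Chickering1995}. \citet{WBL2021} generalized it
to graphs with background knowledge and obtained the bound $O(n^3)$, and
\citet{LWL2023} gave simpler algorithms for the extension step.
\citet{WBL2021} also proved an essentially cubic lower bound for the extension
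problem. It rests on a conjecture about triangle detection and concerns only
combinatorial algorithms, so it does not cover fast matrix multiplication.

Unconditional bounds are available for problems with many outputs when memory is
limited, by the method of \citet{BC1982}. Boolean matrix multiplication (BMM)
reduces to maximal orientation (this follows from Fact~\ref{fact:complete}
below), so the closest results are those for BMM. With $T$ probes and $S$ bits
of memory, \citet{Abrahamson1990} proved $T=\Omega(n^{3.5}/S)$ in the range of
at least linear memory. \citet{BKW2024}, improving on \citet{KSW2007}, proved
$T=\Omega(n^3/\sqrt S)$ for algorithms whose output schedule does not depend on
the input. At linear memory, both bounds are $n^{2.5}$. BMM cannot give more,
since $O(n^3/\sqrt S)$ probes suffice for it.

Over fields, \citet{Abrahamson1991} proved $TS=\Omega(n^4)$ for the product of
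three matrices. His proof uses ranks of submatrices and does not apply to the
Boolean semiring. For transitive closure itself, there are lower bounds for
restricted classes of algorithms \citep{Tompa1982,UY1990}. For general
algorithms, we know of no earlier bound beyond those inherited from BMM.

\paragraph*{Our contributions.}
All results refer to the model of Section~\ref{sec:prelim}, in which the input
is read-only, the output is write-only, and every edge has to be reported.

Our main result is the lower bound $TS=\Omega(n^4/\log^3 n)$ for maximal
orientation (Theorem~\ref{thm:lower}). It allows randomization, arbitrary
computation between probes, and an output order that depends on the input. In
particular, time $O(n^{3-\varepsilon})$ requires
$\Omega(n^{1+\varepsilon}/\log^3 n)$ bits, and time $O(n^2)$ requires almost as
much memory as a copy of the graph. The bound holds even if a consistent
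extension is known in advance. Thus, no progress on the extension step can
circumvent it.

We complement this with an algorithm that makes $O(n^4/S)$ probes and takes time
$O(n^3)$, for every $n\log n\le S\le n^2$ (Theorem~\ref{thm:upper}). It refines
a partition of the vertices and computes no extension. For inputs in which all
arcs belong to v-structures, a variant needs only $O(n^{2.5})$ probes with
$O(n)$ words, so background knowledge is necessary for the lower bound
(Corollary~\ref{cor:pattern}). Finally, we transfer the lower bound to
transitive closure and separate that problem from BMM
(Corollary~\ref{cor:tc}).

\section{Preliminaries}\label{sec:prelim}

A partially directed graph $G$ has vertex set $V=[n]=\{1,\dots,n\}$ and at most
one edge between any two vertices, either an arc $u\to v$ or an undirected edge
$u-v$. We write $u\sim v$ if $u$ and $v$ are adjacent. The parents, children and
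siblings (undirected neighbors) of $v$ form the sets $\Pa_G(v)$, $\Ch_G(v)$ and
$\Si_G(v)$. Their union is $\Ne_G(v)$, and $\Ne_G[v]=\Ne_G(v)\cup\{v\}$. Without
a subscript, these sets refer to the input graph. A PDAG is a partially directed
graph without a directed cycle. A \emph{v-structure} is an induced subgraph
$u\to v\leftarrow w$. Logarithms are binary, and the powers of two are
$1,2,4,\dots$

\begin{defi}
A \emph{consistent extension} of a PDAG $G$ is a DAG that arises by orienting
all undirected edges of $G$ and has the same v-structures as $G$. If one exists,
$G$ is \emph{extendable}. In this case, the \emph{maximal orientation}
$\MPDAG(G)$ arises from $G$ by orienting each edge that has the same direction
in all consistent extensions.
\end{defi}

\begin{problem}[\textsc{max-orient}]
Given an extendable PDAG $G$, output $\MPDAG(G)$.
\end{problem}

\begin{fact}[\citealp{Meek1995}]\label{fact:meek}
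If $G$ is extendable, then applying the following rules until none applies
yields $\MPDAG(G)$.
\begin{itemize}
\item[R1] If $a\to b-c$ and $a\not\sim c$, orient $b\to c$.
\item[R2] If $a\to b\to c$ and $a-c$, orient $a\to c$.
\item[R3] If $b\to c\leftarrow d$, $b\not\sim d$, and $b,c,d$ are siblings of
  $a$, orient $a\to c$.
\item[R4] If $d\to c\to b$, $b\not\sim d$, $a-b$, $a-d$ and $a\sim c$, orient
  $a\to b$.
\end{itemize}
\end{fact}

\begin{fact}\label{fact:complete}
Let $G$ be a PDAG in which any two vertices are adjacent. Then $G$ is
extendable, and $u\to v$ is in $\MPDAG(G)$ if and only if $G$ has a directed
path from $u$ to $v$.
\end{fact}

\begin{proof}
No v-structure can occur, so the consistent extensions correspond to the linear
orders that respect the arcs of $G$. A directed path from $u$ to $v$ puts $u$
before $v$ in all of them. If there is no such path, adding the arc $v\to u$
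creates no cycle, so some order puts $v$ before $u$.
\end{proof}

We use the standard model for time--space tradeoffs. The input is read-only. A
\emph{matrix probe} returns the type of the edge between two given vertices
(none, $-$, $\to$ or $\leftarrow$). A \emph{list probe} returns the length, or
the entry at a given position, of one of the sorted lists $\Pa(v)$, $\Ch(v)$,
$\Si(v)$. Our lower bound allows both kinds of probes, and our algorithms use
only matrix probes.

The algorithm \emph{reports} edges together with their types to an output that
it cannot read. The order is arbitrary and repetitions are allowed. A run is
correct if every edge is reported and every report agrees with $\MPDAG(G)$. We
write $T$ for the worst-case number of probes, which is a lower bound on the run
time. We write $S$ for the worst-case number of bits of working memory,
including all registers, and assume $S\ge\log n$.

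For the lower bound, a deterministic algorithm may be any \emph{branching
program}. It has one initial state and at most $2^S$ states after each number of
probes. The state determines the next probe. The state and the answer determine
the next state and any number of reports. A randomized algorithm is a
probability distribution over such programs. For the upper bounds, we use a
random access machine with words of $\Theta(\log n)$ bits.

\section{A Lower Bound for Maximal Orientations}\label{sec:lower}

Our instances have vertices $a_1,\dots,a_N$ and $b_1,\dots,b_N$, and we think of
the edge between $a_i$ and $b_j$ as the \emph{cell} $(i,j)$ of an $N\times N$
grid. The edge stays undirected exactly if a certain set of input bits is all
zero. We choose these sets so that each of them is small, but any $k/4$ of them
together cover nearly $N^2$ bits, up to logarithmic factors. Here $k$ is
slightly larger than $S$. An algorithm then has to read a large part of the
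input again for every $k/4$ undirected edges that it reports. \citet{KSW2007}
used a sparse random matrix in a similar way for Boolean matrix--vector
products.

The difficulty is that we cannot choose $N^2$ sets freely with $O(N)$ vertices.
If $a_i$ has children $P_i$, vertex $b_j$ has parents $Q_j$, and the input bits
are the possible arcs between these layers, then cell $(i,j)$ depends on the
rectangle $P_i\times Q_j$. Rectangles of given side lengths overlap little for
sets of cells of one particular shape. For other shapes they overlap heavily,
and the algorithm decides which cells it handles together. We therefore place
logarithmically many gadgets in parallel, one for each shape, and show that half
of every set of cells can be distributed among them.

\subsection{Rectangles with Little Overlap}

Let $N$ and $k$ be powers of two with $4\le k\le N^2$. Put $L=1+\log N$ and
$C=2^{12}$. For each of the $L$ powers of two $\beta\le N$, let
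\[
  p_\beta=6+\log\frac N\beta+\Bigl\lceil\frac{N}{L\beta}\Bigr\rceil .
\]
These numbers satisfy
\begin{equation}\label{eq:size}
  \sum_\beta \beta p_\beta\le N\sum_{j\ge0}(7+j)2^{-j}+L\cdot\frac NL=17N .
\end{equation}
The first lemma is the usual probabilistic construction of lossless expanders
(see, e.g., \citealp{CRVW2002}). We include the proof to fix the parameters.

\begin{lem}\label{lem:expander}
For every power of two $\beta\le N$, there are a set $U$ of size
$C\beta p_\beta$ and subsets $P_1,\dots,P_N\subseteq U$ of size $p_\beta$ such
that
\[
  \Bigl|\bigcup_{i\in I}P_i\Bigr|\ge\tfrac56\,p_\beta|I|
  \qquad\text{for all } I\subseteq[N] \text{ with } |I|\le\beta .
\]
\end{lem}

\begin{proof}
Write $p=p_\beta$ and let $U=[p]\times[C\beta]$. For each $i$ and each
$\ell\in[p]$, put an independent uniform element of $\{\ell\}\times[C\beta]$
into $P_i$. Fix $I$ of size $s$ with $1\le s\le\beta$, and reveal its $ps$
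choices one by one. Each repeats an earlier element with conditional probability
at most $s/(C\beta)$. Hence, at least $ps/6$ repetitions occur with probability
at most
\[
  2^{ps}\Bigl(\frac{s}{C\beta}\Bigr)^{ps/6}
  \le 2^{-ps}\Bigl(\frac s\beta\Bigr)^{s},
\]
where we used $C=2^{12}$ and $p\ge6$. There are at most $(eN/s)^s$ sets $I$ of
size $s$, and $2^p\ge64N/\beta$. The total failure probability is thus at most
$\sum_{s\ge1}(e/64)^s<1$.
\end{proof}

We call such a family a \emph{$\beta$-family}. A \emph{shape} is a pair
$\sigma=(\alpha,\beta)$ of powers of two with $\alpha,\beta\le N$ and
$\alpha\beta=k$. There are at most $L$ shapes. A set $F\subseteq[N]^2$
\emph{fits} the shape $(\alpha,\beta)$ if it has at most $k$ cells in total, at
most $\alpha$ in each row, and at most $\beta$ in each column. Note that such a
set may meet many more than $\beta$ rows and $\alpha$ columns.

\begin{lem}\label{lem:product}
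Let $(P_i)$ be a $\beta$-family on $U$, let $(Q_j)$ be an $\alpha$-family on
$W$, and let $F$ fit the shape $(\alpha,\beta)$. Then
\[
  \Bigl|\bigcup_{(i,j)\in F}P_i\times Q_j\Bigr|\ge\tfrac12\,p_\beta p_\alpha|F| .
\]
\end{lem}

\begin{proof}
For $u\in U$, let $J_u$ be the set of columns $j$ for which there is a cell
$(i,j)\in F$ with $u\in P_i$. Each column contains at most $\beta$ cells of $F$.
Applying the property of $(P_i)$ column by column gives
\begin{equation}\label{eq:columns}
  \sum_{u\in U}|J_u|=\sum_{j}\Bigl|\bigcup_{i:\,(i,j)\in F}P_i\Bigr|
  \ge\tfrac56\,p_\beta|F| .
\end{equation}

Next, we show that little is lost if each $J_u$ is cut down to $\alpha$
elements. List the cells of $F$ row by row and deal them cyclically into
$\alpha$ groups $F_1,\dots,F_\alpha$. Each group receives at most $\beta$ cells,
because $|F|\le\alpha\beta$. These cells lie in distinct rows, because a row has
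at most $\alpha$ cells. Let $\lambda_g(u)$ be the number of cells $(i,j)\in F_g$
with $u\in P_i$, and write $t^+=\max\{t,0\}$. Then
\[
  \sum_{u\in U}(\lambda_g(u)-1)^+
  =p_\beta|F_g|-\Bigl|\bigcup_{(i,j)\in F_g}P_i\Bigr|
  \le\tfrac16\,p_\beta|F_g| .
\]
As $|J_u|\le\sum_g\lambda_g(u)$, we have
$(|J_u|-\alpha)^+\le\sum_g(\lambda_g(u)-1)^+$. Summing over $u$ and subtracting
from \eqref{eq:columns} yields
\[
  \sum_{u\in U}\min\{|J_u|,\alpha\}\ge\tfrac23\,p_\beta|F| .
\]

The pairs in the union that have first coordinate $u$ form the set
$\{u\}\times\bigcup_{j\in J_u}Q_j$. By the property of $(Q_j)$, it has at least
$\frac56p_\alpha\min\{|J_u|,\alpha\}$ elements. The claim follows from
$\frac56\cdot\frac23\ge\frac12$.
\end{proof}

\begin{lem}\label{lem:shapes}
Every set $F$ of $k/4$ cells has disjoint subsets $F_\sigma$, one for each shape
$\sigma$, such that $F_\sigma$ fits $\sigma$ and
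$\sum_\sigma|F_\sigma|\ge k/8$.
\end{lem}

\begin{proof}
Let $d_i$ and $e_j$ be the numbers of cells of $F$ in row $i$ and in column $j$.
Then
\[
  \sum_{(i,j)\in F}d_ie_j\le\Bigl(\sum_id_i\Bigr)\Bigl(\sum_je_j\Bigr)=|F|^2 .
\]
Hence, at least half of the cells of $F$ satisfy $d_ie_j\le2|F|=k/2$.

For such a cell, let $\alpha$ be the least power of two with
$\alpha\ge\max\{d_i,k/N\}$, and let $\beta=k/\alpha$. Both are at most $N$. If
$d_i\le k/N$, then $\alpha=k/N$ and $\beta=N\ge e_j$. Otherwise, $\alpha<2d_i$
and $\beta>k/(2d_i)\ge e_j$. In both cases, $\sigma=(\alpha,\beta)$ is a shape
with $d_i\le\alpha$ and $e_j\le\beta$, and we put the cell into $F_\sigma$.
Every row that meets $F_\sigma$ has at most $\alpha$ cells even in $F$, and
every column that meets it has at most $\beta$. So $F_\sigma$ fits $\sigma$.
\end{proof}

\subsection{The Hard Instances}

For each shape $\sigma=(\alpha,\beta)$, fix a $\beta$-family $(P_i^\sigma)$ on a
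set $U_\sigma$ and an $\alpha$-family $(Q_j^\sigma)$ on a set $W_\sigma$. All
these ground sets are disjoint. An instance is described by a vector $x$ with
one bit $x_{uw}$ for each pair
$(u,w)\in\bigcup_\sigma U_\sigma\times W_\sigma$. Cell $(i,j)$ is \emph{empty}
if $x$ is zero on
\[
  R_{ij}=\bigcup_\sigma P_i^\sigma\times Q_j^\sigma .
\]

The graph $G(x)$ has the vertices $a_1,\dots,a_N,b_1,\dots,b_N$, the elements of
all ground sets, and a \emph{twin} $v'$ for each element $v$ of a ground set.
The twins only serve to handle list probes. The arcs are
\begin{enumerate}
\item $a_i\to u$ for $u\in P_i^\sigma$, and $w\to b_j$ for $w\in Q_j^\sigma$,
  for all $i$, $j$ and $\sigma$,
\item $u\to w$ and $u'\to w'$ whenever $x_{uw}=1$, and
\item $u\to w'$ and $u'\to w$ whenever $x_{uw}=0$.
\end{enumerate}
A shape is determined by either of its coordinates. So by \eqref{eq:size}, there
are at most $2N+4\cdot17CN\le2^{19}N$ vertices so far. For $n\ge2^{19}N$, we add
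padding vertices until there are $n$. Finally, we join every pair of vertices
that has no arc by an undirected edge.

We number the vertices in the following order: the $a_i$, the sets $U_\sigma$,
the sets $W_\sigma$, the $b_j$, and the padding. Each twin $v'$ comes
immediately after $v$.

\begin{lem}\label{lem:instance}
The graphs $G(x)$ have the following properties.
\begin{enumerate}
\item[(i)] Orienting every edge towards its larger endpoint gives a consistent
  extension.
\item[(ii)] The edge between $a_i$ and $b_j$ is undirected in $\MPDAG(G(x))$ if
  and only if cell $(i,j)$ is empty.
\item[(iii)] The answer to each matrix or list probe depends on at most one bit
  of $x$.
\end{enumerate}
\end{lem}

\begin{proof}
All pairs are adjacent and all arcs point to the larger endpoint, which gives
(i). A twin $u'$ has no parents and a twin $w'$ has no children. Thus, the
directed paths from $a_i$ to $b_j$ are exactly the paths $a_i\to u\to w\to b_j$
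with $(u,w)\in R_{ij}$ and $x_{uw}=1$. There is no directed path from $b_j$ to
$a_i$, so (ii) follows from Fact~\ref{fact:complete}.

Claim (iii) is clear for matrix probes. The bit $x_{uw}$ affects only the child
and sibling lists of $u,u'$ and the parent and sibling lists of $w,w'$. Each of
the former always contains exactly one of $w,w'$, and each of the latter exactly
one of $u,u'$. Since twins are numbered consecutively, neither the length of the
list nor the position of this entry depends on $x$. The entry itself is
determined by $x_{uw}$.
\end{proof}

We draw the bits of $x$ independently. For a shape $\sigma=(\alpha,\beta)$, each
bit in $U_\sigma\times W_\sigma$ is one with probability
\begin{equation}\label{eq:theta}
  \theta_\sigma=\frac1{4Lp_\beta p_\alpha}\le\frac{Lk}{4N^2}.
\end{equation}
The inequality holds because $p_\beta\ge N/(L\beta)$ and
$p_\alpha\ge N/(L\alpha)$. The \emph{weight} of a set of bits is the sum of
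their probabilities. Each $R_{ij}$ has weight at most $1/4$, so the expected
number of non-empty cells is at most $N^2/4$. By Markov's inequality,
\begin{equation}\label{eq:many}
  \Pr[\text{at least } N^2/2 \text{ cells are empty}]\ge\tfrac12 .
\end{equation}

\subsection{From Overlap to Probes}

Although empty cells are plentiful, a short computation is very unlikely to name
many of them without a mistake. Let $h=\lfloor N^2/(32L^2)\rfloor$.

\begin{lem}\label{lem:tree}
Consider a decision tree that reads at most $h$ bits of $x$, in which some leaves
are labeled with a set of $k/4$ cells. The probability that it reaches a labeled
leaf and all cells of the label are empty is at most $\exp(-k/(128L))$.
\end{lem}

\begin{proof}
Fix a leaf with label $F$, and take the sets $F_\sigma$ from
Lemma~\ref{lem:shapes}. Different shapes use disjoint sets of bits. By
Lemma~\ref{lem:product}, the set $R=\bigcup_{(i,j)\in F}R_{ij}$ therefore has
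weight at least
\[
  \sum_{\sigma=(\alpha,\beta)}\theta_\sigma\cdot\tfrac12\,p_\beta p_\alpha|F_\sigma|
  =\frac1{8L}\sum_\sigma|F_\sigma|\ge\frac{k}{64L}.
\]
By \eqref{eq:theta}, the bits read on the way to the leaf have weight at most
$hLk/(4N^2)\le k/(128L)$. So the unread bits of $R$ have weight at least
$k/(128L)$. Conditioned on reaching the leaf, these bits are still independent
and have their original probabilities. As $1-\theta\le e^{-\theta}$, they are
all zero with probability at most $\exp(-k/(128L))$. Averaging over the leaves
proves the lemma.
\end{proof}

It remains to cut a computation into short pieces, following \citet{BC1982}.

\begin{thm}\label{thm:lower}
Suppose a randomized algorithm solves \textsc{max-orient} on $n$ vertices with
probability at least $2/3$, using $T$ matrix and list probes and $S\ge\log n$
bits of memory. Then
\[
  T\cdot S=\Omega\Bigl(\frac{n^4}{\log^3n}\Bigr).
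\]
This holds even if the algorithm is only required to work on PDAGs in which all
pairs are adjacent and $(1,\dots,n)$ is a topological ordering of a consistent
extension.
\end{thm}

\begin{proof}
Let $n$ be sufficiently large, and let $N$ be the largest power of two with
$2^{19}N\le n$. Let $k_0$ be the least power of two with $k_0\ge384LS$, so that
$k_0<768LS$. We use the random instance $G(x)$ with $k=\min\{k_0,N^2\}$. By
Lemma~\ref{lem:instance}(i), it has the form stated in the theorem.

By averaging, there is a deterministic program with the same bounds $T$ and $S$
that is correct on $G(x)$ with probability at least $2/3$ over $x$. Call $x$
\emph{good} if this program is correct on $G(x)$ and at least $N^2/2$ cells are
empty. By \eqref{eq:many}, $x$ is good with probability at least $1/6$.

Cut the computation into blocks of $h$ consecutive probes. Fix a block and a
state at its beginning. By Lemma~\ref{lem:instance}(iii), running the block from
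this state is a decision tree that reads at most $h$ bits of $x$. If at least
$k/4$ distinct edges $a_i-b_j$ are reported as undirected on the way to a leaf,
label the leaf with the first $k/4$ of the corresponding cells. We say that the
tree \emph{succeeds} on $x$ if it reaches a labeled leaf whose cells are all
empty. This event is defined for every $x$, whether or not the program reaches
the fixed state, and Lemma~\ref{lem:tree} bounds its probability.

First, let $k=k_0$, and suppose that $T\le2hN^2/k$. Then there are at most
$2N^2/k$ blocks. On a good $x$, the program reports at least $N^2/2$ distinct
undirected edges $a_i-b_j$, and by Lemma~\ref{lem:instance}(ii) all of them
belong to empty cells. Some block reports at least $k/4$ of them, so one of the
trees succeeds. There are at most $N^2\,2^S$ trees. Hence
\[
  \frac16\le N^2\,2^S\exp\Bigl(-\frac k{128L}\Bigr)\le N^2\,2^Se^{-3S}
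  \le N^2\,2^{-2S}\le\frac{N^2}{n^2},
\]
which is false. Consequently, $T>2hN^2/k>hN^2/(384LS)$.

Second, let $k=N^2<k_0$. Then $S>N^2/(768L)$. If $T\le h$, the whole program is
a single tree, which succeeds on every good $x$. This would give
$1/6\le\exp(-N^2/(128L))$, which is false for large $n$. Consequently, $T>h$.

In both cases, $TS>hN^2/(768L)=\Omega(n^4/\log^3n)$.
\end{proof}

\section{A Simple Algorithm with a Nearly Optimal Tradeoff}\label{sec:upper}

The algorithms of \citet{WBL2021} and \citet{LWL2023} keep the orientations
found so far in memory, which takes $\Omega(n^2)$ bits on dense graphs. In this
section, we show that their cubic run time can be attained with $O(n)$ words,
and that additional memory saves probes at nearly the rate allowed by
Theorem~\ref{thm:lower}. Throughout, $G$ is an arbitrary extendable PDAG and
$M=\MPDAG(G)$.

\subsection{Orienting Edges by Partition Refinement}

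We maintain a partition of $V$ such that every edge between two parts is
directed in $M$. These directions are not stored. Instead, whenever a part is
split, we remember one or two \emph{guard} vertices, from which the direction of
each edge across the split can be recovered with $O(1)$ probes. When no further
split is possible, the edges inside the parts are settled by reachability in
$G$. Partition refinement is a classical tool for orienting graphs
\citep{MS1999}, and the partition we aim for is modeled on the decomposition of
an MPDAG into its undirected components \citep{Perkovic2020}.

The operation $\textsc{Refine}(Z,\Gamma)$ takes a set $Z\subseteq V$ and a set
$\Gamma$ of guards. It replaces each part $K$ for which $Y=K\cap Z$ and
$Y'=K\setminus Z$ are both non-empty by $Y$ and $Y'$, and it creates the
\emph{record} $(Y,Y',\Gamma)$. To \emph{decode} an edge between $y\in Y$ and
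$z\in Y'$ with this record, we keep its direction if it is an arc of $G$.
Otherwise, we orient it as
\[
  z\to y\quad\text{if } z\in\Ne[g]\text{ for all } g\in\Gamma,
  \qquad\qquad y\to z\quad\text{if not.}
\]
The full procedure is Algorithm~\ref{alg:refine}. As there are at most $n-1$
splits, it terminates.

\begin{algorithm}[t]
  \caption{Maximal orientation by partition refinement.}
  \label{alg:refine}
  \DontPrintSemicolon
  \SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
  \Input{An extendable PDAG $G$.}
  \Output{The edges of $\MPDAG(G)$.}
  Start with the single part $V$ and no records.\;
  \tcp{Phase 1}
  \ForEach{ordered pair $(c,d)$ of distinct vertices, in any order}{
    \lIf{$c\not\sim d$}{$\textsc{Refine}(\Ch(c)\cap\Ch(d),\,\{c,d\})$\label{line:v}}
    \lIf{$d\to c$ is in $G$}{$\textsc{Refine}((\Ch(c)\cup\Si(c))\setminus\Ne(d),\,\{c\})$\label{line:arc}}
  }
  \tcp{Phase 2}
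  \While{there is an unprocessed record $(Y,Y',\Gamma)$}{
    Mark it as processed.\;
    \ForEach{$c\in Y\cup Y'$}{
      Let $W$ be the one of $Y,Y'$ that does not contain $c$.\;
      Decode and report the edges between $c$ and $W$.\;
      $\textsc{Refine}(\{w\in W\mid \text{the decoded edge is } c\to w\},\,\{c\})$\label{line:pivot}\;
    }
  }
  \tcp{Phase 3}
  \ForEach{edge with both endpoints in the same part}{
    If $G$ has a directed path between its endpoints, report the edge with the
    direction of that path. Otherwise, report it as undirected.\;
  }
\end{algorithm}

\begin{lem}\label{lem:sound}
For every record $(Y,Y',\Gamma)$, each edge between $Y$ and $Y'$ is directed in
$M$, and decoding gives its direction.
\end{lem}

\begin{proof}
We use induction over the records in the order of their creation. Let the record
be created by $\textsc{Refine}(Z,\Gamma)$. It suffices to consider an undirected
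edge $y-z$ of $G$ with $y\in Y$ and $z\in Y'$. Thus, $y\in Z$ and $z\notin Z$.

First, $g\to y$ is in $M$ for every guard $g\in\Gamma$. In line~\ref{line:v},
these are arcs of $G$. In line~\ref{line:arc}, we have $y\not\sim d$ and
$y\notin\Pa(c)$, so $y\to c$ would create the new v-structure
$d\to c\leftarrow y$. In line~\ref{line:pivot}, the claim follows from the
induction hypothesis.

If $z\notin\Ne[g]$ for some guard $g$, then $z\to y$ would create the new
v-structure $g\to y\leftarrow z$. So $y\to z$ is in $M$, as claimed.

Now let $z\in\Ne[g]$ for all guards $g$, and suppose that a consistent extension
$D$ contains $y\to z$. Then $z$ is not a guard, and by acyclicity $D$ contains
$g\to z$ for every guard $g$. We derive a contradiction for each kind of call.
\begin{itemize}
\item Line~\ref{line:v}. The v-structure $c\to z\leftarrow d$ of $D$ also
  belongs to $G$. Hence $z\in Z$.
\item Line~\ref{line:arc}. As $c\to z$ is in $D$, we have
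  $z\in\Ch(c)\cup\Si(c)$. Since $z\notin Z$, it follows that $z\sim d$, and
  $d\to c\to z$ forces $d\to z$ in $D$. Then $d\to z\leftarrow y$ is a
  v-structure of $D$ but not of $G$.
\item Line~\ref{line:pivot}. The set $W$ is a union of current parts and
  contains $y$, so it also contains $z$. By the induction hypothesis, the edge
  between $c$ and $z$ is directed in $M$ and is decoded correctly. Its direction
  is the one in $D$, namely $c\to z$. Hence $z\in Z$.
\end{itemize}
So every consistent extension contains $z\to y$.
\end{proof}

\begin{lem}\label{lem:complete}
Let $K$ be a part of the final partition. If $u,v\in K$ and $u\to v$ is in $M$,
then $G$ has a directed path from $u$ to $v$ inside $K$.
\end{lem}

\begin{proof}
Once a set has been passed to \textsc{Refine}, it remains a union of parts.
Therefore:
\begin{itemize}
\item[(A)] If $c\ne d$ and $c\not\sim d$, then $\Ch(c)\cap\Ch(d)$ contains all
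  of $K$ or none of it.
\item[(B)] If $d\to c$ is in $G$ and $c\in K$, then $d$ is adjacent to every
  vertex of $K\cap(\Ch(c)\cup\Si(c))$. Indeed, the set in line~\ref{line:arc}
  does not contain $c$, so it is disjoint from $K$.
\item[(C)] If $c\notin K$, then $\Ch_M(c)$ contains all of $K$ or none of it.
  Indeed, some record separates $c$ from a set $W\supseteq K$. When it was
  processed, line~\ref{line:pivot} refined by $\Ch_M(c)\cap W$, by
  Lemma~\ref{lem:sound}.
\end{itemize}
By Fact~\ref{fact:meek}, a sequence of rule applications turns $G$ into $M$. We
prove the lemma by induction along this sequence. It is trivial for the arcs of
$G$. Consider one application, and assume that the lemma holds for all arcs
present before it. We first show:
\begin{itemize}
\item[($*$)] If $d\to c$ is already present, $c\to b$ is in $M$, and $b,c\in K$,
  then $d\sim b$.
\end{itemize}
For $d\notin K$, this follows from (C). For $d\in K$, the induction hypothesis
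gives a path $d=w_0\to w_1\to\dots\to w_\ell=c$ of $G$ inside $K$. Suppose that
$w_i\to b$ is in $M$ for some $i\ge1$, as is the case for $i=\ell$. Then
$b\in\Ch(w_i)\cup\Si(w_i)$, so $w_{i-1}\sim b$ by (B). By acyclicity,
$w_{i-1}\to b$ is in $M$. Descending to $i=0$ proves ($*$).

Now suppose that the application orients an edge inside $K$. We name the
vertices as in Fact~\ref{fact:meek}.
\begin{itemize}
\item[R1] Here $b,c\in K$, so ($*$) gives $a\sim c$. This case cannot occur.
\item[R2] Here $a,c\in K$. If $b\notin K$, then $b\to c$ and (C) put $b\to a$
  into $M$, contradicting $a\to b$. So $b\in K$, and we concatenate the paths
  for $a\to b$ and $b\to c$.
\item[R3] Here $a,c\in K$. The v-structure $b\to c\leftarrow d$ is in every
  consistent extension and hence in $G$. By (A), $b\to a$ is in $G$,
  contradicting $a-b$. This case cannot occur.
\item[R4] Here $a,b\in K$. If $c\in K$, then ($*$) gives $d\sim b$. If
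  $c\notin K$, then $K\subseteq\Ch_M(c)$ by (C). Thus $d\notin K$ and $c\to a$
  is in $M$. From $d\to c\to a$ and $d\sim a$, we get $d\to a$ in $M$, and (C)
  again gives $d\sim b$. As the rule requires $b\not\sim d$, this case cannot
  occur.\qedhere
\end{itemize}
\end{proof}

\subsection{Run Time, Memory and Probes}

Only Phases 1 and 3 look at the same edges many times. Both can serve several
vertices in one pass over the adjacency matrix, and the available memory
determines how many.

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg:refine} solves \textsc{max-orient}. For every $S$ with
$n\log n\le S\le n^2$, it is implementable deterministically with run time
$O(n^3)$, $O(S)$ bits of memory and $O(n^4/S)$ matrix probes.
\end{thm}

\begin{proof}
Every edge between two final parts crosses the split of some record. By
Lemma~\ref{lem:sound}, Phase~2 reports it correctly. If the endpoints of an edge
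are joined by a directed path of $G$, acyclicity forces its direction. By
Lemma~\ref{lem:complete}, no other edge inside a part is directed in $M$. So
Phase~3 is correct as well.

We keep the vertices in an array in which every part is an interval. A split
rearranges entries only inside one part, so every former part also remains an
interval. Each of the at most $n-1$ records thus takes $O(1)$ words. Given $Z$
as a bit vector, \textsc{Refine} takes time $O(n)$ and no probes. Divide $V$
into $O(n/s)$ batches of at most $s=\lfloor S/n\rfloor$ vertices.

In Phase~1, we store the matrix rows of one batch in $O(sn)$ bits. Then we read
the row of each vertex $d$ in turn and handle the pairs $(c,d)$ for all $c$ in
the batch. This takes $O(n^2)$ probes per batch and time $O(n)$ per pair.

In Phase~2, we copy $Y$ and $Y'$ to a scratch array before processing a record.
Each pair of vertices is separated by at most one record and costs $O(1)$
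probes, which gives $O(n^2)$ probes in total. There are at most $n^2$ calls to
\textsc{Refine}.

In Phase~3, we first sort the arcs of $G$ topologically by maintaining
in-degrees. This takes $O(n^2)$ time and probes and $O(n)$ words. For one batch,
we keep at each vertex $s$ bits that record which batch vertices reach it. One
pass over all pairs in topological order computes these bits. A pass in reverse
order computes which batch vertices each vertex reaches. We can then report all
remaining edges incident to the batch. This takes $O(n^2)$ probes and time
$O(sn^2)$ per batch.

Altogether, we use time $O(n^3)$, $O(n^3/s)=O(n^4/S)$ probes, and
$O(sn+n\log n)=O(S)$ bits.
\end{proof}

With $O(n)$ words of memory, Theorems~\ref{thm:lower} and~\ref{thm:upper} place
the optimal run time of \textsc{max-orient} between $\Omega(n^3/\log^4n)$ and
$O(n^3)$.

\citet{LWL2023} distinguish inputs with background knowledge from those that
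arise in the PC algorithm. In the latter, every arc belongs to a v-structure,
and such PDAGs are called \emph{patterns}. With $O(n)$ words, patterns need
polynomially fewer probes than general inputs.

\begin{cor}\label{cor:pattern}
On extendable patterns, \textsc{max-orient} can be solved with $O(n)$ words and
$O(n^{2.5})$ matrix probes.
\end{cor}

\begin{proof}
If $c\to y\leftarrow d$ is a v-structure, line~\ref{line:v} separates $c$ from
$y$. So no arc of a pattern lies inside a final part. By
Lemma~\ref{lem:complete}, Phase~3 may report all its edges as undirected.
Phases~2 and~3 then take $O(n^2)$ probes.

For Phase~1, divide $V$ into $O(\sqrt n)$ groups of size $O(\sqrt n)$. Fix an
ordered pair of groups, which gives $O(n)$ pairs $(c,d)$. A \emph{scan} probes
these pairs, then visits the vertices $z$ in array order and probes each of them
against both groups. This takes $O(n^{1.5})$ probes. It determines, for each
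pair $(c,d)$ and each $z$, whether $z$ lies in the set of line~\ref{line:v}
or~\ref{line:arc}. By keeping one bit per pair for the previous vertex, the scan
finds a pair whose set splits a current part, if there is one. In that case, we
refine by this set and scan again. Otherwise, all calls for these pairs have no
effect, and we move to the next pair of groups. There are $O(n)$ pairs of groups
and at most $n-1$ splits, hence $O(n)$ scans.
\end{proof}

\section{Application to Transitive Closure}\label{sec:tc}

The proof of Theorem~\ref{thm:lower} uses only two properties of the problem: a
probe depends on at most one bit of $x$, and a correct run declares exactly the
empty cells to be empty. It therefore applies beyond graphical models. For the
matrix problems below, a probe reads one input entry, and every entry of the
result, zero or one, has to be reported.

\begin{cor}\label{cor:tc}
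Consider computing the transitive closure matrix of an $n$-vertex DAG, or the
Boolean product of three $n\times n$ matrices. For both problems, every
randomized algorithm with success probability at least $2/3$, $T$ probes and
$S\ge\log n$ bits satisfies $TS=\Omega(n^4/\log^3n)$. Conversely, $O(S)$ bits and
$O(n^4/S)$ probes suffice for the first problem if $n\log n\le S\le n^2$, and
for the second if $\log n\le S\le n^2$.
\end{cor}

\begin{proof}
For transitive closure, take the DAG formed by the arcs of $G(x)$. The entry
$(a_i,b_j)$ of its closure is zero exactly if cell $(i,j)$ is empty. For the
triple product, let row $i$ of $P$ be the indicator vector of
$\bigcup_\sigma P_i^\sigma$, let column $j$ of $Q$ be that of
$\bigcup_\sigma Q_j^\sigma$, and let $X$ be the block-diagonal matrix of the
bits $x_{uw}$. Pad all three with zeros. For $i,j\in[N]$, the entry $(i,j)$ of
$PXQ$ is zero exactly if the cell is empty. In both cases, the proof of
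Theorem~\ref{thm:lower} applies with reported zeros in place of undirected
edges.

The upper bound for transitive closure is the procedure of Phase~3. For a
product $PXQ$, we divide the result into $O(n^2/S)$ tiles and spend $O(n^2)$
probes on each. If $S\ge n$, a tile consists of $\lfloor S/n\rfloor$ rows. We
store these rows of $P$, multiply by $X$ in one pass, and multiply by $Q$ in
another. If $S<n$, a tile consists of $S$ entries of one row $i$. For each $w$,
we compute $(PX)_{iw}$ with $O(n)$ probes and use row $w$ of $Q$ to update these
entries.
\end{proof}

The Boolean product of two matrices needs only $O(n^3/\sqrt S)$ probes with
$O(S)$ bits, because a $\sqrt S\times\sqrt S$ tile of the result can be
accumulated from $O(n\sqrt S)$ entries. Without a bound on memory, BMM and
transitive closure have the same time complexity \citep{FM1971}.
\citet{GKLP2017} point out that it is unclear whether the reduction from
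transitive closure to BMM can be made space-efficient. In the present model, no
reduction preserves both probes and memory up to polylogarithmic factors: for
$\log n\le S\le n^{2-\varepsilon}$, transitive closure needs polynomially more
probes than BMM.

\section{Conclusions}\label{sec:conclusion}

In this paper, we determined how memory and input probes trade off in the
maximal orientation problem, for read-only input and write-only output. For
memory between $n$ words and $n^2$ bits, their optimal product is $n^4$ up to a
factor $O(\log^3n)$. In particular, the cubic run time of the extension-based
method can be kept while its memory is reduced to $O(n)$ words, and at that size
no algorithm is faster by more than a factor $O(\log^4 n)$. The obstacle is the
propagation of background knowledge, and it persists when an extension is given.

The lower bound is asymptotic and has large constants. It does not exclude
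subcubic algorithms that use quadratic memory. The assumption that the output
cannot be read back matters too, as transitive closure needs only
$O(n^3/\sqrt S)$ accesses when intermediate results may be written to external
storage and read again \citep{UY1990}. We leave open whether the factor
$\log^3n$ can be removed, and whether the bound also holds for algorithms that
list only the newly oriented edges.

\end{document}
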